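# Local Optimism as an Approach to Horizon-Free and Excess-Variance Bounds in Model-based RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimation (MLE) with optimistic planning is known to have nearly horizon-free regret that scales with the return variances of the executed policies. Such a bound charges for all the noise in an episode, even when the episode is played optimally. We show that the return variance can be replaced by an *excess variance*, which counts noise only where a policy goes more often than an optimal policy does. The excess variance never exceeds the return variance, and it vanishes at optimal policies. The new bound needs no additional assumption and loses no logarithmic factor. It implies horizon-free logarithmic regret under action gaps, fast rates under margin conditions, and logarithmic regret when the noise is outside the agent's control. The only algorithmic change is to select the optimistic model separately in each Bellman backup. A change is necessary: the usual algorithm has regret $\Omega(\sqrt K)$ on instances where our bound is $O(\log K)$. We also prove lower bounds that match our guarantees up to a factor $\log(KH)$.

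## 1 Introduction

A model-based reinforcement learning (RL) agent fits a transition model to its data and plans with the fit. In a widely studied version, it keeps every model whose likelihood is nearly maximal and follows the one that promises the largest value (Liu et al., 2022, 2023).

Z. Wang et al. (2024) analyzed this algorithm, which they call O-MBRL, for time-homogeneous transitions and total rewards in $[0,1]$. Their main theorem bounds the regret over $K$ episodes of length $H$ by

$$
O\Big(\sqrt{\Lambda_0\textstyle\sum_k \mathrm{Var}_{\pi^k}}+\Lambda_0\Big),\qquad \Lambda_0=d_{\rm RL}\log(KH|\mathcal P|/\delta)\log(KH). \tag{1}
$$

Here $\mathcal P$ is the model class, $d_{\rm RL}$ is its $\ell_1$ eluder dimension, and $\mathrm{Var}_{\pi}$ is the variance of the return of $\pi$.

The bound (1) improves on $\sqrt K$ only when returns are almost deterministic. A random initial state can already make it of order $\sqrt K$, even if all later transitions are deterministic and every decision is easy.

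In this work we remove from (1) the noise that the learner shares with an optimal policy $\pi^\star$. We multiply the one-step variance at a state-action pair $x$ by

$$\big(1-d_h^{\pi^\star}(x)/d_h^{\pi}(x)\big)_+^2,$$

where $d_h^\pi$ is the occupancy measure of $\pi$. We call the resulting total the excess variance $\mathrm{XVar}_\pi$. Our message is the following.

> *When optimism is applied in each Bellman backup, MLE-based RL pays only for the variance that it does not share with an optimal policy.*

The analysis has two main steps. First, optimism inflates the value of $\pi^\star$ as well as that of the executed policy, and the two inflations cancel on their common occupancy. Second, a potential function borrowed from harmonic analysis keeps the error terms small enough for this cancellation to matter. Our contributions are as follows.

1. We prove (1) with $\mathrm{XVar}_{\pi^k}$ in place of $\mathrm{Var}_{\pi^k}$, and with $\log(|\mathcal P|/\delta)$ in place of $\log(KH|\mathcal P|/\delta)$ (Theorem 1).

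2. We deduce regret $\tilde O(d_{\rm RL}\log|\mathcal P|\,(1+\kappa))$, where $\kappa$ is the largest variance-to-gap ratio of a suboptimal action. To our knowledge, this is the first horizon-free gap-dependent bound with function approximation. For linear mixture MDPs of dimension $m$, we obtain $\tilde O(m\sqrt{\sum_k\mathrm{XVar}_{\pi^k}}+m^2)$ and $\tilde O(m^2(1+\kappa))$.

3. We show that O-MBRL does not satisfy our bound, that the dependence on $d_{\rm RL}$, $\log|\mathcal P|$ and $\kappa$ is optimal, and that the square in the weight above cannot be raised to a higher power (Section 5).

One algorithm, given no variance, gap or margin parameter, attains all these rates.

## 2 Related Work

**Model-based RL.** Optimistic planning over likelihood version spaces was analyzed by Liu et al. (2022, 2023). The closest work is Z. Wang et al. (2024), whose setting, version space and complexity measure we keep. Maximizing over transitions inside each backup is the extended value iteration of Jaksch et al. (2010), used with KL confidence sets by Filippi et al. (2010). Its Bellman errors, or *surpluses*, are nonnegative. Simchowitz and Jamieson (2019) call this property strong optimism. Our contribution is the guarantee, since the planning rule is classical.

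**Horizon-free and instance-dependent bounds.** For tabular MDPs, Z. Zhang et al. (2021) obtained near-optimal regret with logarithmic dependence on $H$, and Zhou et al. (2026) obtained asymptotically optimal regret with none. Nearly horizon-free variance-dependent bounds are known for tabular MDPs (Zhou et al., 2023), linear mixtures (Zhao et al., 2023) and general classes (Huang et al., 2024; Z. Wang et al., 2024). Their variance terms keep growing while the learner plays optimally.

Gap-dependent bounds are known for tabular MDPs (Simchowitz and Jamieson, 2019; Dann et al., 2021; Chen et al., 2025), linear models (He et al., 2021; H. Zhang et al., 2026) and classes of bounded eluder dimension (Velegkas et al., 2022). They contain polynomial factors of $H$, and many also cover time-inhomogeneous transitions. K. Wang et al. (2024) give variance-sensitive gap bounds for contextual bandits.

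Two other lines of work motivate our definition. In online learning, bounds in terms of *excess* losses give fast rates under Bernstein conditions (Gaillard et al., 2014; Koolen et al., 2016), and Theorem 1 plays this role for RL. In tabular policy identification, Narang et al. (2024) exploit differences of occupancy measures.

## 3 Preliminaries

**Markov decision processes.** We consider an MDP with states $\mathcal S$, actions $\mathcal A$, horizon $H$, initial state $s_0$, known reward $r$, and unknown time-homogeneous transition $P^\star$. We write $x=(s,a)$. An episode reveals $\tau=(x_0,\dots,x_{H-1},s_H)$ and has return $r(\tau)=\sum_h r(x_h)$.

Let $\Pi$ be the set of deterministic non-stationary Markov policies. For $\pi\in\Pi$, let $V_h^\pi$ be its value function, $d_h^\pi$ the law of $x_h$, and $\mathrm{Var}_\pi$ the variance of $r(\tau)$. The optimal value functions are $V_h^\star$ and $Q_h^\star$, and $\mathrm{gap}_h(s,a)=V_h^\star(s)-Q^\star_h(s,a)$. The set $\Pi^\star$ consists of the policies that take an action of zero gap at every $(h,s)$. We put

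$$Pf(x)=\mathbb E_{s'\sim P(x)}f(s'),\qquad \mathbb Vf=P^\star f^2-(P^\star f)^2.$$

Formulas are written for countable $\mathcal S$ and finite $\mathcal A$, whose sizes do not enter Theorem 1. Its proof is the same for general spaces, with densities in place of probabilities, provided measurable maximizers exist.

**Assumptions.** The learner knows a class $\mathcal P$ containing $P^\star$. Every trajectory that can occur under $P^\star$ has $r(\tau)\in[0,1]$, and $V_h^\pi(s)\in[0,1]$ for all $\pi,h,s$. All three conditions are assumed by Z. Wang et al. (2024).

**Online RL.** In episode $k=1,\dots,K$, the learner executes $\pi^k\in\Pi$. Its regret is $\mathrm{Reg}(K)=\sum_k\Delta_{\pi^k}$, where

$$\Delta_\pi=V_0^\star(s_0)-V_0^\pi(s_0)=\sum_h\mathbb E_{d_h^\pi}[\mathrm{gap}_h].$$

**Horizon-free and excess-variance bounds.** We call a bound horizon-free if its explicit dependence on $H$ is at most polylogarithmic. Our bounds use the following quantity.

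**Definition 1 (Excess variance).** For $\pi\in\Pi$ and $\pi^\star\in\Pi^\star$, let $\rho_h=(1-d_h^{\pi^\star}/d_h^\pi)_+$ on the support of $d_h^\pi$. Define

$$
\mathrm{XVar}_\pi=\inf_{\pi^\star\in\Pi^\star}\ \sum_{h=0}^{H-1}\mathbb E_{d_h^\pi}\Big[\rho_h^2\,\min\{\mathbb VV^\pi_{h+1},\ \mathbb VV^\star_{h+1}\}\Big].
$$

The law of total variance gives $\mathrm{Var}_\pi=\sum_h\mathbb E_{d_h^\pi}[\mathbb VV^\pi_{h+1}]$, so $\mathrm{XVar}_\pi\le\mathrm{Var}_\pi$. If $\Delta_\pi=0$, then $\pi$ has the same occupancies as some member of $\Pi^\star$, so $\mathrm{XVar}_\pi=0$.

**Additional notation.** The squared Hellinger distance is $\mathbb H^2(p,q)=\frac12\|\sqrt p-\sqrt q\|_2^2$. We write $g_P(x)=\mathbb H^2(P^\star(x),P(x))$. We use the following form of Lemma 4.3 of K. Wang et al. (2024).

**Lemma 1.** For distributions $p,q$ and a function $f$ with values in $[0,2]$,

$$|\mathbb E_qf-\mathbb E_pf|\le\sqrt{8\,\mathrm{Var}_p(f)\,\mathbb H^2(p,q)}+4\,\mathbb H^2(p,q).$$

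## 4 Online Setting

O-MBRL selects one model from the version space for each episode. Algorithm 1 selects one for each backup. A patchwork of models can promise a total reward above one, so we clip the values.

> **Algorithm 1: Locally Optimistic Model-based RL**
>
> **Input:** model class $\mathcal P$ and threshold $\beta$. For $k=1,\dots,K$:
>
> 1. Let $\ell_k(P)=\sum_{i<k}\sum_h\log P(s^i_{h+1}\mid x_h^i)$, and form
> $$\widehat{\mathcal P}^k=\{P\in\mathcal P:\ \ell_k(P)\ge\sup\nolimits_{P'\in\mathcal P}\ell_k(P')-\beta\}.$$
> 2. Set $\overline V_H=0$. For $h=H-1,\dots,0$, compute
> $$\overline Q_h(x)=\min\Big\{2,\ r(x)+\sup_{P\in\widehat{\mathcal P}^k}P\overline V_{h+1}(x)\Big\},\qquad \overline V_h(s)=\max_a\overline Q_h(s,a).$$
> 3. Execute a policy $\pi^k$ that is greedy for $\overline Q$, and record the trajectory.

We use the standard eluder dimension (Russo and Van Roy, 2013; Liu et al., 2022), which is monotone in its scale.

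**Definition 2 ($\ell_1$ eluder dimension).** $\mathrm{DE}_1(\Psi,\omega)$ is the largest $n$ for which there exist $z\ge\omega$, points $x_1,\dots,x_n$ and functions $g_1,\dots,g_n\in\Psi$ such that, for every $t$,

$$\textstyle\sum_{l<t}|g_t(x_l)|\le z<|g_t(x_t)|.$$

As in (1), we take $\Psi=\{g_P:P\in\mathcal P\}$ and $d_{\rm RL}=\max\{1,\mathrm{DE}_1(\Psi,1/(KH))\}$.

**Theorem 1 (Main theorem).** Let $\mathcal P$ be finite and $\delta\in(0,1)$. Set

$$\beta=\log(3e|\mathcal P|/\delta),\qquad \Lambda=d_{\rm RL}\,\beta\log(eKH).$$

With probability at least $1-\delta$, Algorithm 1 satisfies

$$
\mathrm{Reg}(K)\le 9\sqrt{\Lambda\sum_{k=1}^K\mathrm{XVar}_{\pi^k}}+810\,\Lambda. \tag{2}
$$

On the same event, with the convention $0/0=0$,

$$
\sum_{k=1}^K\frac{\Delta_{\pi^k}^2}{\mathrm{XVar}_{\pi^k}+\Delta_{\pi^k}}\le1620\,\Lambda. \tag{3}
$$

Since $\mathrm{XVar}_\pi\le\mathrm{Var}_\pi\le V_0^\star(s_0)$, the theorem implies (1) and its first-order consequence. Corollaries 1–4 hold on the event of Theorem 1, and none of them follows from (1).

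**Corollary 1 (Bernstein condition).** Suppose that $\mathrm{XVar}_\pi\le B\Delta_\pi^\alpha$ for every suboptimal $\pi$, where $B>0$ and $\alpha\in[0,1]$. Then

$$\mathrm{Reg}(K)=O\Big((B\Lambda)^{\frac1{2-\alpha}}K^{\frac{1-\alpha}{2-\alpha}}+\Lambda\Big).$$

*Proof.* Episodes with $\Delta_{\pi^k}\le\gamma$ contribute at most $K\gamma$. By (3), the others contribute at most $1620\Lambda(1+B\gamma^{\alpha-1})$. Take $\gamma=(B\Lambda/K)^{1/(2-\alpha)}$. ∎

**Faster rates under gaps.** For $\pi^\star\in\Pi^\star$, let $d_h^{t,s,a}$ be the law of $x_h$ when we start from $(s,a)$ at step $t$ and then follow $\pi^\star$. Define the *detour variance*

$$
\sigma_t^2(s,a)=\sup_{\pi^\star\in\Pi^\star}\sum_{h\ge t}\sum_x\big(d_h^{t,s,a}(x)-d_h^{t,s,\pi_t^\star(s)}(x)\big)_+\mathbb VV_{h+1}^\star(x).
$$

It counts the noise met after one wrong action, except where the process has rejoined the optimal one. Let $\kappa$ be the supremum of $\sigma_t^2(s,a)/\mathrm{gap}_t(s,a)$ over reachable $(t,s)$ and actions of positive gap. Let $\mathrm{gap}_{\min}$ be the infimum of these gaps.

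**Corollary 2 (Gap-dependent regret).** We have $\mathrm{Reg}(K)\le1620\,\Lambda(1+\kappa)$, and $\kappa\le1/(4\,\mathrm{gap}_{\min})$.

Each gap is compared with the detour variance of the same action. A tiny gap is therefore harmless when that action adds little noise.

**Corollary 3 (Margin condition).** Let $\mu,\gamma_0>0$. Suppose that, for every policy and every $\gamma>0$, the probability that $0<\mathrm{gap}_h(x_h)\le\gamma$ for some $h$ is at most $(\gamma/\gamma_0)^\mu$. Then

$$\mathrm{Reg}(K)=O\Big(\gamma_0^{-\frac\mu{2+\mu}}\Lambda^{\frac{1+\mu}{2+\mu}}K^{\frac1{2+\mu}}+\Lambda\Big).$$

**Faster rates for uncontrolled noise.** Call $s$ a *chance state* if the action at $s$ affects neither the reward nor the true transition, and the probability of being at $s$ at each step does not depend on the policy.

**Corollary 4.** If $P^\star$ is deterministic outside the chance states, then $\mathrm{Reg}(K)\le810\Lambda$.

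This covers deterministic dynamics with a random start, and deterministic stages separated by common random events. The gaps may be arbitrarily small, and every policy may have constant return variance.

**Extension to infinite classes.** An *upper cover* is a set of functions $b(s'\mid x)\ge0$ with $\sum_{s'}b(s'\mid x)\le1+1/(KH)$, such that each $P\in\mathcal P$ lies pointwise below one of them. Let $N$ be the smallest size of an upper cover. It is at most $|\mathcal P|$, and at most the bracketing number used by Z. Wang et al. (2024).

**Corollary 5.** Theorem 1 and Corollaries 1–4 hold for any class with $N$ in place of $|\mathcal P|$.

**Example 1 (Linear mixture MDPs).** Let $\mathcal P$ consist of the valid kernels $P_\theta(s'\mid x)=\langle\theta,\phi(x,s')\rangle$ with $\theta\in\mathbb R^m$ and $\|\theta\|_2\le R$. Assume the usual normalization $\|\sum_{s'}\phi(x,s')f(s')\|_2\le1$ for all $f:\mathcal S\to[0,1]$. Then $\Lambda=\tilde O(m^2)$, so

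$$\mathrm{Reg}(K)=\tilde O\Big(\min\Big\{m\sqrt{\textstyle\sum_k\mathrm{XVar}_{\pi^k}},\ m^2\kappa\Big\}+m^2\Big).$$

The bound of Zhao et al. (2023) has the unweighted sum $\sum_{k,h}\mathbb VV^\star_{h+1}(x_h^k)$ under the square root.

**Example 2 (Tabular MDPs).** Keep a separate version space for each state-action pair, so that each backup is a convex program. Then Theorem 1 holds with $\Lambda=\tilde O(|\mathcal S|^2|\mathcal A|)$. For comparison, Z. Wang et al. (2024) obtain $\Lambda_0=\tilde O(|\mathcal S|^3|\mathcal A|^2)$.

### 4.1 Proof Sketch of Theorem 1

Let $w_k(x)=\sup_{P\in\widehat{\mathcal P}^k}g_P(x)$. We measure the uncertainty of episode $k$ by

$$
u_k=\mathbb E^{\pi^k}\min\Big\{1,\sum_h w_k(x_h)\Big\}. \tag{4}
$$

The MLE guarantee and an eluder argument give $\sum_ku_k\le10\Lambda$. It then suffices to prove, episode by episode, that $\Delta_{\pi^k}\lesssim\sqrt{u_k\mathrm{XVar}_{\pi^k}}+u_k$.

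Let $e_h\ge0$ be the amount by which the optimistic backup exceeds the true one. Without clipping, $\pi^k$ would be optimal under the *true* transition for the reward $r+e_h$. Comparing it with $\pi^\star$ would give

$$\Delta_{\pi^k}\le\sum_h\sum_x\big(d_h^{\pi^k}(x)-d_h^{\pi^\star}(x)\big)e_h(x)\le\sum_h\mathbb E_{d_h^{\pi^k}}[\rho_he_h].$$

Lemma 1 and Cauchy–Schwarz then produce the weight $\rho_h^2$. Two obstacles remain.

First, clipping can erase the surplus collected by $\pi^\star$. We credit $\pi^\star$ only with $\min\{e_h,\mathbb VV^\star_{h+1}\}$. The expected total of these credits is at most $1/4$, so it survives clipping. The uncredited surplus is of lower order.

Second, Lemma 1 involves the variance of $\overline V$, which must be converted to that of $V^{\pi^k}$ or $V^\star$. The moment recursion of Z. Wang et al. (2024) bounds the analogous conversion error by a quantity of the order of (1). Here that would leave a term of order $K^{1/4}$. We show that the error is $O(u_k)$ in each episode, using the Bellman function for the Carleson embedding theorem (see Nazarov et al., 2001).

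## 5 Lower Bounds

We first show that Theorem 1 cannot be obtained by reanalyzing O-MBRL. After its first episode, that algorithm executes an optimal policy of a model in $\widehat{\mathcal P}^k$ whose optimal value at $s_0$ is largest.

**Proposition 1 (Separation from O-MBRL).** For every $K$, there is an instance with four states, two actions, $H=3$, $|\mathcal P|=2$, $d_{\rm RL}=1$ and $\mathrm{gap}_{\min}=1/2$ with the following property. For any threshold $\beta\ge1$, O-MBRL has regret at least $(K-1)/(32\sqrt K)$ with probability at least $3/4$.

On this instance, Corollary 2 gives $O(\log K)$ for fixed $\delta$. The next two results apply to all algorithms.

**Theorem 2 (Lower bound).** Let $d\ge2$, $H\ge2$ and $M\ge\max\{K^2,256\}$ be integers, and let $0<\Delta\le q\le1/2$. There is a class of $M$ models such that, whichever model is true:

- $d_{\rm RL}\le d$ and $\kappa\le q/\Delta$;
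- every suboptimal policy has $\Delta_\pi=\Delta$ and $\mathrm{XVar}_\pi\le q$.

For every algorithm, there is a model in the class under which, with probability at least $1/2$,

$$\mathrm{Reg}(K)\ge\min\Big\{K\Delta,\ \frac{(d-1)\,q\log M}{32\,\Delta}\Big\}.$$

The second term matches Corollary 2 up to a factor $\log(eKH)$. Equating the two terms gives $\Omega(\sqrt{Kq\,d\log M})$, which matches the leading term of (2) up to $\sqrt{\log(eKH)}$. Doing so with $q=B\Delta^\alpha$ matches the leading term of Corollary 1. These choices are valid whenever they satisfy $\Delta\le q\le1/2$.

**Proposition 2 (The square is optimal).** Fix $p>2$ and replace $\rho_h^2$ by $\rho_h^p$ in Definition 1. Then no algorithm satisfies (2) on all instances for $\delta=1/4$, even with larger constants.

## 6 Conclusion

Applying optimism in each backup lets MLE-based RL ignore the variance it shares with an optimal policy. The resulting horizon-free bound contains the second-order bound and also gives gap-dependent and margin-dependent rates.

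Several limitations remain. The bound keeps a factor $\log(KH)$, and $\kappa$ can grow with $H$ if the gaps shrink. Occupancies are compared at equal time steps, so rejoining the optimal path after a delay earns no credit. The tabular specialization is not minimax optimal in $|\mathcal S|$. Finally, the backups may be intractable for general classes, and we do not treat offline RL.

## A Contents of the Appendix

Appendix B contains the eluder arguments, and Appendix C contains standard tools. Appendix D proves the results of Section 4, and Appendix E proves those of Section 5.

In Appendices B–D we take $\beta=\log(3eN/\delta)$, where $N$ is the size of an upper cover. A finite class is its own upper cover, so Theorem 1 and Corollary 5 are proved together.

## B Analysis of the Eluder Dimension

The first lemma applies the counting argument of Russo and Van Roy (2013) to truncated episodes.

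**Lemma 2 (Sum of widths).** Suppose that $\sum_{i<k}\sum_hg_P(x_h^i)\le3\beta$ for all $k\le K$ and $P\in\widehat{\mathcal P}^k$. Then

$$\sum_k\min\Big\{1,\sum_hw_k(x_h^k)\Big\}\le4\Lambda.$$

*Proof.* From episode $k$, keep the shortest prefix on which $w_k$ sums to at least one, or the whole episode if there is none. List the kept points in chronological order, and give a point $x$ from episode $k$ the weight $w_k(x)\in[0,1]$. It suffices to bound the total weight.

Fix $z\ge1/(KH)$. A point of weight greater than $z$ in episode $k$ has a witness $P\in\widehat{\mathcal P}^k$ with $g_P>z$ at that point. The sum of $g_P$ over all earlier kept points is at most $3\beta+1\le4\beta$, because $g_P\le w_k$ on the current prefix.

Create $\lfloor4\beta/z\rfloor+1$ empty lists, and process the points of weight greater than $z$ in order. Append each point to a list on which its witness $g_P$ sums to at most $z$. Such a list exists by the pigeonhole principle. Every list satisfies Definition 2, so at most $d_{\rm RL}(4\beta/z+1)$ points have weight greater than $z$.

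There are at most $KH$ points. Their total weight is therefore at most

$$1+\int_{1/(KH)}^1d_{\rm RL}\Big(\frac{4\beta}z+1\Big)dz\le1+d_{\rm RL}+4\beta d_{\rm RL}\log(KH)\le4\Lambda.\qquad∎$$

**Lemma 3 (Linear mixtures).** In Example 1, $\mathrm{DE}_1(\Psi,\omega)=O(m\log(2+mR/\omega))$.

*Proof.* For $p\ge0$, let $\psi_p(t)=t^2/(p+|t|)$, with $\psi_0(t)=|t|$. This function is even, convex and 1-Lipschitz, and $\psi_p''\le2/p$ when $p>0$. Hence

$$\psi_p(a+t)+\psi_p(a-t)-2\psi_p(a)\le2\min\{|t|,t^2/p\}\le4\psi_p(t). \tag{5}$$

For $v\in\mathbb R^m$, put

$$f_x(v)=\sum_{s'}\psi_{P^\star(s'\mid x)}(\langle v,\phi(x,s')\rangle).$$

The normalization gives $f_x(v)\le\sum_{s'}|\langle v,\phi(x,s')\rangle|\le2\|v\|_2$. For $t\ge-p$, the quantity $(\sqrt{p+t}+\sqrt p)^2$ lies between $(p+|t|)/2$ and $4(p+|t|)$. Writing $P^\star=P_{\theta^\star}$, we get

$$f_x(\theta-\theta^\star)/8\le g_{P_\theta}(x)\le f_x(\theta-\theta^\star).$$

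An eluder sequence of length $n$ at level $z\ge\omega$ thus yields vectors $v_t$ with

$$\|v_t\|_2\le2R,\qquad f_{x_t}(v_t)>z,\qquad \textstyle\sum_{l<t}f_{x_l}(v_t)\le8z.$$

Define $F_t(y)=\|y\|_2/R+\sum_{l\le t}f_{x_l}(y)/z$ and $I_t=\int_{\mathbb R^m}e^{-F_t}$.

Fix $t$, and consider the probability densities $p_\pm(y)=e^{-F_{t-1}(y\pm v_t)}/I_{t-1}$. By (5) and the triangle inequality,

$$F_{t-1}(y+v_t)+F_{t-1}(y-v_t)-2F_{t-1}(y)\le4+32=36.$$

It follows that $\int\min\{p_+,p_-\}\ge\frac12(\int\sqrt{p_+p_-})^2\ge\frac12e^{-36}$.

Since $f_{x_t}$ is even and convex, at least one of the two values $f_{x_t}(y\pm v_t)$ exceeds $z$. Therefore

$$2\Big(1-\frac{I_t}{I_{t-1}}\Big)=\sum_\pm\int\big(1-e^{-f_{x_t}(y\pm v_t)/z}\big)p_\pm(y)\,dy\ge\tfrac12(1-e^{-1})e^{-36}.$$

So $I_n/I_0\le e^{-cn}$ for a universal $c>0$.

On the other hand, $F_n\le(1+2nR/\omega)F_0$, and rescaling gives $I_n/I_0\ge(1+2nR/\omega)^{-m}$. Thus $cn\le m\log(1+2nR/\omega)$, which implies the claim. ∎

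## C Other Supporting Lemmas

*Proof of Lemma 1.* Write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and sum against $f-\mathbb E_pf$. Apply Cauchy–Schwarz to the first term and $|f-\mathbb E_pf|\le2$ to the second. ∎

Along a trajectory, $\mathbb E_h$ denotes expectation conditional on $x_0,\dots,x_h$.

**Lemma 4 (Total variance).** Under any $\pi\in\Pi$, almost surely,

$$\nu_h:=\mathbb E_h\sum_{i\ge h}\mathbb VV^\pi_{i+1}(x_i)=\mathrm{Var}(r(\tau)\mid x_0,\dots,x_h)\le\tfrac14.$$

*Proof.* The martingale $\mathbb E_h r(\tau)$ has orthogonal increments $V^\pi_{h+1}(s_{h+1})-P^\star V^\pi_{h+1}(x_h)$. Its final value $r(\tau)$ lies in $[0,1]$. ∎

The next lemma is the standard MLE guarantee (T. Zhang, 2006; Liu et al., 2022), in time-uniform form.

**Lemma 5 (MLE).** With probability at least $1-2\delta/3$, for all $k\le K$, we have $P^\star\in\widehat{\mathcal P}^k$ and

$$\sum_{i<k}\sum_hg_P(x_h^i)\le3\beta\quad\text{for all }P\in\widehat{\mathcal P}^k.$$

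*Proof.* Let $n=KH$, and list the observed transitions as $(x_j,y_j)$. For $b$ in the upper cover, put $A_b(x)=\sum_y\sqrt{b(y\mid x)P^\star(y\mid x)}$. Since $Ae^{1-A}\le1$, both

$$\prod_{j\le t}\frac{b(y_j\mid x_j)}{(1+1/n)P^\star(y_j\mid x_j)}\qquad\text{and}\qquad\prod_{j\le t}\sqrt{\frac{b(y_j\mid x_j)}{P^\star(y_j\mid x_j)}}\;e^{1-A_b(x_j)}$$

are nonnegative supermartingales. By Ville's inequality and a union bound, all $2N$ of them stay below $3N/\delta=e^{\beta-1}$ with probability at least $1-2\delta/3$.

Take $P\in\mathcal P$ and $b\ge P$. The first product gives $\ell_k(P)-\ell_k(P^\star)\le\beta$. Hence $P^\star\in\widehat{\mathcal P}^k$.

If $P\in\widehat{\mathcal P}^k$, then $\ell_k(P)-\ell_k(P^\star)\ge-\beta$. The second product then gives $\sum_j(1-A_b(x_j))\le\frac32\beta-1$, where the sum runs over the data preceding episode $k$. Since $\|\sqrt b-\sqrt P\|_2^2\le1/n$ at every $x$, we have

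$$g_P\le\|\sqrt b-\sqrt{P^\star}\|_2^2+1/n\le2(1-A_b)+2/n.$$

Summing over the data proves the claim. ∎

## D Detailed Proofs for the Online Setting

### D.1 Proof of Theorem 1

Fix an episode with $P^\star\in\widehat{\mathcal P}^k$, condition on the earlier episodes, and drop the index $k$. Define the surplus

$$e_h(x)=\sup_{P\in\widehat{\mathcal P}}P\overline V_{h+1}(x)-P^\star\overline V_{h+1}(x)\ge0.$$

The backup can then be written as

$$\overline Q_h=\min\{2,\ r+e_h+P^\star\overline V_{h+1}\}. \tag{6}$$

Backward induction gives $0\le V_h^\pi\le V_h^\star\le\overline V_h\le2$. By Lemma 1,

$$e_h\le\sqrt{8w\,\mathbb V\overline V_{h+1}}+4w. \tag{7}$$

We use the notation

$$Z_h=\overline V_h-V_h^\pi,\qquad Y_h=\overline V_h-V_h^\star,$$

$$v_h=\mathbb VV_{h+1}^\pi,\qquad v_h^\star=\mathbb VV^\star_{h+1},\qquad\zeta_h=\mathbb VZ_{h+1}+\mathbb VY_{h+1}.$$

Unless stated otherwise, these functions are evaluated along a trajectory of $\pi$. We have $0\le Y_h\le Z_h\le2$ and $Y_H=Z_H=0$. Since $\pi$ is greedy and $V_h^\star(s_h)\ge Q_h^\star(x_h)$, equation (6) implies

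$$X_h\le e_h+\mathbb E_hX_{h+1}\qquad\text{for }X\in\{Y,Z\}. \tag{8}$$

Let $T$ be the first $h<H$ with $\sum_{i\le h}w(x_i)>1$, and let $T=H$ if there is none. The event $\{h<T\}$ is determined by $x_0,\dots,x_h$. By (4),

$$\mathbb E\sum_{h<T}w(x_h)\le u,\qquad\Pr(T<H)\le u. \tag{9}$$

**Lemma 6 (Variance conversion).** We have $\mathbb E\sum_{h<T}\zeta_h\le656\,u$.

*Proof.* Let $J=2u+\mathbb E\sum_{h<T}Z_he_h$. For $a,b\ge0$ we have $(a-b)_+^2\ge a^2-2ab$. Together with (8), this gives

$$(\mathbb E_hX_{h+1})^2\ge X_h^2-2Z_he_h\qquad\text{for }X\in\{Y,Z\}. \tag{10}$$

Telescoping up to $T$ and using $\mathbb EX_T^2\le4u$, we obtain

$$\mathbb E\sum_{h<T}\mathbb VX_{h+1}\le\mathbb E\sum_{h<T}\big(X_{h+1}^2-X_h^2+2Z_he_h\big)\le2J. \tag{11}$$

Next, take $\nu_h$ from Lemma 4 and consider the potential

$$\Phi_h=\frac{Z_h^2}{c_h},\qquad c_h=\nu_h+\tfrac14.$$

Both $c_h$ and $\mathbb E_hc_{h+1}=c_h-v_h$ lie in $[\frac14,\frac12]$, so $\frac1{c_h-v_h}\ge\frac1{c_h}+4v_h$. The map $(z,c)\mapsto z^2/c$ is jointly convex for $c>0$. Jensen's inequality and (10) give

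$$\mathbb E_h\Phi_{h+1}\ge\frac{Z_h^2-2Z_he_h}{c_h-v_h}\ge\Phi_h+4v_hZ_h^2-8Z_he_h.$$

Sum up to $T$. Since $\Phi_0\ge0$ and $\mathbb E\Phi_T\le16u$, we find

$$\mathbb E\sum_{h<T}v_hZ_h^2\le2J. \tag{12}$$

Now use (7), the triangle inequality for standard deviations, and $Z_h\le2$:

$$Z_he_h\le\sqrt{8w\,v_hZ_h^2}+2\sqrt{8w\,\mathbb VZ_{h+1}}+8w.$$

Sum over $h<T$ and apply Cauchy–Schwarz with (9), (11) and (12). This yields

$$J\le10u+12\sqrt{uJ}\le82u+J/2.$$

Hence $J\le164u$. Applying (11) to both $Y$ and $Z$ completes the proof. ∎

**Lemma 7 (Credit for the optimal policy).** Let $m_h=\min\{e_h,v_h^\star\}$. For every $\pi^\star\in\Pi^\star$,

$$Y_0(s_0)\ge\sum_h\mathbb E_{d_h^{\pi^\star}}[m_h].$$

*Proof.* In this proof the trajectory is drawn from $\pi^\star$. Let $L_h=\mathbb E_h\sum_{i\ge h}m_i(x_i)$. Since $V^{\pi^\star}_h=V^\star_h$, Lemma 4 gives $L_h\le1/4$.

We show by backward induction that $Y_h(s_h)\ge L_h$. Both sides vanish at $h=H$. For $h<H$, we have $V_h^\star(s_h)=Q_h^\star(x_h)\le1$, so (6) gives

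$$Y_h(s_h)\ge\overline Q_h(x_h)-Q_h^\star(x_h)\ge\min\{1,\ e_h+\mathbb E_hY_{h+1}\}\ge\min\{1,\ m_h+\mathbb E_hL_{h+1}\}=L_h.$$

Take $h=0$. ∎

**Lemma 8 (One episode).** We have $\Delta_\pi\le\sqrt{8u\,\mathrm{XVar}_\pi}+81u$.

*Proof.* Fix $\pi^\star\in\Pi^\star$ and its weights $\rho_h$. Summing (8) up to $T$ gives

$$Z_0\le\mathbb E\sum_{h<T}e_h+2u.$$

We have $d_h^{\pi^\star}\ge(1-\rho_h)d_h^\pi$ and $m_h\ge0$. Lemma 7 therefore gives

$$Y_0\ge\mathbb E\sum_{h<T}(1-\rho_h)m_h.$$

Since $\Delta_\pi=Z_0-Y_0$ and $e_h-m_h=(e_h-v_h^\star)_+$, subtracting yields

$$\Delta_\pi\le2u+\mathbb E\sum_{h<T}\Big[\rho_he_h+(1-\rho_h)(e_h-v_h^\star)_+\Big]. \tag{13}$$

Apply (7) with the two decompositions $\overline V=V^\pi+Z=V^\star+Y$. We get

$$e_h\le\sqrt{8w\min\{v_h,v_h^\star\}}+\sqrt{8w\zeta_h}+4w.$$

As $\sqrt{8wv_h^\star}\le v_h^\star+2w$, this also gives $(e_h-v_h^\star)_+\le\sqrt{8w\zeta_h}+6w$. The bracket in (13) is thus at most

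$$\sqrt{8w\,\rho_h^2\min\{v_h,v_h^\star\}}+\sqrt{8w\zeta_h}+6w.$$

Apply Cauchy–Schwarz, (9) and Lemma 6, and take the infimum over $\pi^\star$. The coefficient of $u$ is $2+\sqrt{8\cdot656}+6<81$. ∎

*Proof of Theorem 1 and Corollary 5.* Let $\hat u_k=\min\{1,\sum_hw_k(x_h^k)\}$. Its mean given the earlier episodes is $u_k$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp(\sum_{i\le k}(u_i/2-\hat u_i))$ is a supermartingale. So, with probability at least $1-\delta/3$,

$$\sum_ku_k\le2\sum_k\hat u_k+2\log(3/\delta).$$

Intersect this event with that of Lemma 5. Lemma 2 then gives $\sum_ku_k\le10\Lambda$, and Lemma 8 holds in every episode. Summing it and applying Cauchy–Schwarz proves (2).

For (3), multiply Lemma 8 by $\Delta_\pi$ and use $\Delta_\pi\sqrt{8u\,\mathrm{XVar}_\pi}\le\Delta_\pi^2/2+4u\,\mathrm{XVar}_\pi$. This gives

$$\Delta_\pi^2\le162\,u\,(\mathrm{XVar}_\pi+\Delta_\pi).$$

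Divide and sum over the episodes. ∎

### D.2 Proofs of Corollaries 2–4

Given $\pi$, choose $\pi^\star\in\Pi^\star$ that agrees with $\pi$ wherever the action of $\pi$ has zero gap. Note that $\rho_h^2d_h^\pi\le(d_h^\pi-d_h^{\pi^\star})_+$.

*Corollary 2.* Telescope over the policies that follow $\pi$ before step $t$ and $\pi^\star$ from step $t$ on. This gives

$$d_h^\pi-d_h^{\pi^\star}=\sum_{t\le h}\mathbb E_{(s,a)\sim d_t^\pi}\big[d_h^{t,s,a}-d_h^{t,s,\pi_t^\star(s)}\big].$$

Actions of zero gap contribute nothing. Take positive parts, multiply by $\mathbb VV_{h+1}^\star$, and sum over $x$ and $h$:

$$\mathrm{XVar}_\pi\le\sum_t\mathbb E_{d_t^\pi}\big[\sigma_t^2\,\mathbf 1\{\mathrm{gap}_t>0\}\big]\le\kappa\Delta_\pi.$$

The regret bound now follows from (3).

For the bound on $\kappa$, drop the subtracted term in the definition of $\sigma_t^2(s,a)$. What remains is the variance of the return from taking $a$ and then following $\pi^\star$. At reachable $(t,s)$, this is at most $1/4$ by Lemma 4. ∎

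*Corollary 3.* As in Dann et al. (2021), consider the first step $t_0$ at which $\pi$ takes an action of positive gap, with $t_0=H$ if there is none. The two policies agree before $t_0$, so

$$(d_h^\pi(x)-d_h^{\pi^\star}(x))_+\le\Pr\nolimits^\pi(x_h=x,\ t_0\le h).$$

Lemma 4 and Markov's inequality give, for every $\gamma>0$,

$$\mathrm{XVar}_\pi\le\mathbb E\sum_{h\ge t_0}\mathbb VV_{h+1}^\pi(x_h)\le\tfrac14\Pr(t_0<H)\le\tfrac14\big((\gamma/\gamma_0)^\mu+\Delta_\pi/\gamma\big).$$

Take $\gamma=\gamma_0(\Delta_\pi/\gamma_0)^{1/(1+\mu)}$. Corollary 1 then applies with $\alpha=\mu/(1+\mu)$ and $B=\gamma_0^{-\alpha}$. ∎

*Corollary 4.* All actions at a chance state are optimal, so $\pi^\star$ copies $\pi$ there. Both policies visit the state with the same probability, hence $\rho_h=0$ there. At all other states the one-step variances vanish. Thus $\mathrm{XVar}_\pi=0$ for every $\pi$, and (2) applies. ∎

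### D.3 Proofs of the Claims in Examples 1 and 2

*Example 1.* Let $\xi=1/(2mKH)$. The valid parameters have an internal $\ell_\infty$ net of radius $\xi$ with at most $(1+2R/\xi)^m$ points. For $\theta$ in this net, the functions $P_\theta(s'\mid x)+\xi\|\phi(x,s')\|_1$ have mass at most $1+2m\xi$, and they form an upper cover. So $\log N=\tilde O(m)$. Lemma 3 gives $d_{\rm RL}=\tilde O(m)$. ∎

*Example 2.* Apply Lemmas 5 and 2, and the supermartingale step of D.1, to the visits of each pair separately. Use confidence level $\delta/(|\mathcal S||\mathcal A|)$.

A single point has eluder dimension at most one. Rounding probabilities up to multiples of $1/(|\mathcal S|KH)$ gives an upper cover of size at most $(|\mathcal S|KH+1)^{|\mathcal S|}$. Since $y\mapsto\min\{1,y\}$ is subadditive, summing over pairs gives $\sum_ku_k=\tilde O(|\mathcal S|^2|\mathcal A|)$. Lemma 8 applies unchanged to the product of the version spaces. ∎

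## E Detailed Proofs for the Lower Bounds

### E.1 Proof of Proposition 1

The states are $s_0$, a choice state $c$, a goal $g$ and an absorbing state $f$. Only $g$ gives a reward, equal to one, and it leads to $f$. Let $p=1/(16\sqrt K)$. The two models have the following probabilities for the next states $(c,g,f)$.

| State and action | $P^\star$ | $P'$ |
|---|---|---|
| $s_0$, either action | $(p,\frac12-p,\frac12)$ | $(p,\frac12,\frac12-p)$ |
| $c$, action 1 | $(0,\frac12,\frac12)$ | $(0,\frac12,\frac12)$ |
| $c$, action 2 | $(0,1,0)$ | $(0,0,1)$ |

The class $\Psi$ has one nonzero member, so $d_{\rm RL}=1$. The only positive reachable gap is $1/2$.

The optimal values are $1/2$ under $P^\star$ and $(1+p)/2$ under $P'$. While $P'$ is in the version space, O-MBRL therefore chooses action 1 at $c$ and loses $p/2$ per episode.

Until action 2 is taken at $c$, the difference $\ell_k(P^\star)-\ell_k(P')$ is a random walk driven by the transitions from $s_0$. Its steps are $0,-\lambda,\lambda$ with probabilities $p,\frac12-p,\frac12$, where $\lambda=-\log(1-2p)\le4p$. Over $K$ steps its drift is at most $1/64$, and its variance is at most $1/16$. By Kolmogorov's inequality, it exceeds one with probability less than $1/8$.

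The first episode reaches $c$ with probability at most $1/16$. Outside these two events, $P'$ is never removed, and the regret is at least $(K-1)p/2$. ∎

### E.2 Proof of Theorem 2

*Construction.* Let $\eta=\Delta^2/(q(d-1))\le1/2$ and $\lambda=2\sqrt{\eta(1-\eta)}$. There are $M$ actions. From $s_0$, the process moves to a state $(y,\omega)\in\{0,1\}\times\{\pm1\}^M$, collects reward $y$, and is then absorbed with no further reward.

Under model $P_i$, the variable $y$ and the coordinates of $\omega$ are independent. Action $a$ gives $\Pr(y=0)=q-\Delta\mathbf 1\{a=i\}$. The coordinate $\omega_i$ has mean $\lambda$, and the other coordinates are uniform. The claims about $\Delta_\pi$, $\mathrm{XVar}_\pi$ and $\kappa$ follow directly.

*Eluder dimension.* For $i\ne j$, the two laws of $\omega$ have squared Hellinger distance $(1-\sqrt{1-\lambda^2})/2=\eta$. The two laws of $y$ have squared distance at most $\Delta^2/q=(d-1)\eta$. Hence

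$$\eta\le\mathbb H^2(P_i(s_0,a),P_j(s_0,a))\le d\eta\quad\text{for every }a.$$

The models agree at all other states. An eluder sequence of length $n$ at level $z$ must therefore satisfy $(n-1)\eta\le z<d\eta$, so $n\le d$.

*Regret.* Let $n=\min\{K,\lceil\log M/(32\eta)\rceil\}$. Let $E_i$ be the event that action $i$ is played at $s_0$ in one of the first $n$ episodes.

Let $P_0$ be the model in which every action has $\Pr(y=0)=q$ and $\omega$ is uniform. Since $\sum_i\Pr_0(E_i)\le n$, some $i$ has $\Pr_0(E_i)\le M^{-1/2}$.

Let $P_i'$ have the signal law of $P_i$ and the reward law of $P_0$. It agrees with $P_i$ until action $i$ is played, so both give $E_i$ the same probability.

The event $E_i$ depends only on the first $n-1$ episodes and the learner's randomness. Each episode adds at most $\lambda^2\le4\eta$ to the KL divergence of the history under $P_i'$ from that under $P_0$. Data processing and the inequality $\mathrm{kl}(a\|b)\ge a\log(1/b)-\log2$ give

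$$\Pr\nolimits_i(E_i)\le\frac{4\eta(n-1)+\log2}{\frac12\log M}\le\frac12.$$

Outside $E_i$, the regret is at least $n\Delta$. ∎

### E.3 Proof of Proposition 2

Let $H=3$, $\epsilon=K^{-1/4}$ and $\xi=1/(8\sqrt K)$. At $s_0$, action $a\in\{+,-\}$ leads to state $a$ with probability $(1+\epsilon)/2$, and to state $-a$ otherwise.

There are two models, indexed by $b\in\{+,-\}$. Under $P_b$, states $b$ and $-b$ lead to a goal of reward one with probabilities $\frac12+\xi$ and $\frac12-\xi$, whatever the action. Otherwise they lead to a state of reward zero. The goal and this state are followed by absorption with no reward. Here $d_{\rm RL}=1$ and $\Lambda=O(\log K)$. The wrong first action costs $2\epsilon\xi$.

The KL divergence between the two models is at most $11\xi^2$ per episode. By Pinsker's inequality, the two laws of the full history are within total variation $0.3$. So under one of the models, with probability at least $1/3$, the learner takes the wrong action in at least half of the episodes. Its regret is then at least $K\epsilon\xi=K^{1/4}/8$.

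For a wrong policy, the one-step variance at $s_0$ is at most $\xi^2$. At the next step, $\rho_1\le2\epsilon$ for the optimal policy that copies its later actions. The modified excess variance is thus at most $\xi^2+(2\epsilon)^p/4$.

Bound (2) would therefore give regret

$$O\big(K^{1/2-p/8}\sqrt{\log K}+\log K\big)=o(K^{1/4})$$

with probability at least $3/4$. This is a contradiction for large $K$. ∎
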